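# A Short Proof of the Characterizations of Strong Regularity over Polyhedral Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a canonically perturbed smooth variational inequality over a polyhedral convex set in $\mathbb R^n$, Dontchev and Rockafellar showed that strong regularity is equivalent to the Aubin property of the solution map, to lower semicontinuity of the linearized solution map around the reference point, and to a critical face condition. A short, self-contained proof of all these equivalences is given. A single induction on critical cones leads from the critical face condition directly to existence and uniqueness of solutions. No use is made of coherent orientation, degree theory, coderivatives, or perturbation theorems for metric regularity.

## 1. Introduction

Let $C\subset\mathbb R^n$ be a nonempty polyhedral convex set with normal cone map $N_C$, and let $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$. For $p=(z,w)$, denote by $S(p)$ the set of solutions $x$ of

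$$z+f(w,x)+N_C(x)\ni 0. \tag{1}$$

Fix $p_0=(z_0,w_0)$ and $x_0\in S(p_0)$. Our standing assumptions are those of Dontchev and Rockafellar [1]:

**(A)** *The Jacobian $\nabla_xf(w,x)$ exists and is continuous in $(w,x)$ near $(w_0,x_0)$.*

**(B)** *For some $l>0$, one has $\|f(w,x)-f(w',x)\|\le l\|w-w'\|$ whenever $x$ is near $x_0$ and $w,w'$ are near $w_0$.*

Put

$$A=\nabla_xf(w_0,x_0),\qquad v_0=-z_0-f(w_0,x_0)\in N_C(x_0),\qquad q_0=-Ax_0-v_0,$$

and let $L(q)$ be the solution set of the linearized problem

$$q+Ax+N_C(x)\ni0. \tag{2}$$

**Definition 1.** Let $\Gamma$ be a set-valued map and $\bar x\in\Gamma(\bar p)$.

(a) $\Gamma$ is *locally single-valued and Lipschitz continuous* around $(\bar p,\bar x)$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar p$ such that $p\mapsto\Gamma(p)\cap U$ is a Lipschitz function on $V$.

(b) $\Gamma$ has the *Aubin property* at $(\bar p,\bar x)$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar p$, and $M>0$, such that for $p,p'\in V$ every point of $\Gamma(p)\cap U$ lies within $M\|p-p'\|$ of some point of $\Gamma(p')$.

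(c) $\Gamma$ is *lower semicontinuous around* $(\bar p,\bar x)$ if, for every $(p,x)\in\operatorname{gph}\Gamma$ near $(\bar p,\bar x)$ and every sequence $p_i\to p$, there are $x_i\to x$ with $x_i\in\Gamma(p_i)$ for large $i$.

Clearly (a) implies (b), and (b) implies (c). Following Robinson [8], we call (1) *strongly regular* at $(p_0,x_0)$ when $L$ has property (a) at $(q_0,x_0)$.

Write $T_C(x)$ for the tangent cone, $K^*$ for the polar of a cone $K$, and $K_0=T_C(x_0)\cap v_0^\perp$.

**Definition 2** ([1]). The *critical face condition* holds at $(q_0,x_0)$ if, for every pair of faces $F_1\supset F_2$ of $K_0$,

$$\eta\in F_1-F_2,\quad A^\top\eta\in(F_1-F_2)^*\quad\Longrightarrow\quad\eta=0.$$

The main theorem of [1] (Theorem 3 there, together with Theorems 1 and 2) says that this condition is equivalent to each of (a), (b), (c) for $L$, and to each of (a), (b) for $S$. The original proof draws on three substantial results:

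- the openness criterion of Eaves and Rothblum [2] for piecewise affine maps;
- Robinson's homeomorphism theorem for normal maps [10], reproved by Ralph [7];
- Mordukhovich's coderivative criterion [6].

Ioffe [3] later gave a self-contained treatment through metric regularity and a theory of complementary faces. Ma and Sun [5] used degree theory to extend the equivalence of the Aubin property and strong regularity to $C^2$-cone reducible sets.

Our proof passes through the critical face condition, read in its polar form: $AG+G^*=\mathbb R^n$ for $G=F_1-F_2$. In this form it says only that certain linear systems are always feasible, so its necessity is almost immediate. Sufficiency comes from one induction. The induction hypothesis makes the normal map a local homeomorphism off a subspace, and a two-line identity then exhibits a value that it takes exactly once.

Section 2 treats the linear problem. Section 3 treats the nonlinear one and completes the proof. Section 4 records two by-products and compares the argument with its predecessors.

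## 2. Critical Cones and the Linear Problem

All cones below are polyhedral and convex, and $\Pi_C$ is the Euclidean projection onto $C$. We use the following textbook facts; see [11] for the polyhedral ones.

- The map $\Pi_C$ is nonexpansive, and $v\in N_C(x)$ if and only if $x=\Pi_C(x+v)$. For a cone $K$, the relation $v\in N_K(x)$ means $x\in K$, $v\in K^*$, $x\perp v$.
- A polyhedral convex set $P$ coincides with $x+T_P(x)$ near any $x\in P$. For a cone, $T_K(x)=K+\mathbb Rx$.
- Polars, sums and linear images of polyhedral cones are polyhedral. Moreover $K^{**}=K$ and $(K\cap K')^*=K^*+K'^*$.
- The faces of $K$ are the finitely many sets $K\cap v^\perp$ with $v\in K^*$. Their relative interiors partition $K$, and a face of a face is a face. Unless $K$ is a subspace, it has a face of dimension $\dim K-1$.

For any $u\in\mathbb R^n$, define the *critical cone of $C$ at $u$* by

$$C[u]=T_C(x)\cap v^\perp,\qquad\text{where } x=\Pi_C(u),\ v=u-x.$$

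Thus $K_0=C[x_0+v_0]$. For a cone $K$ we have $K[0]=K$ and $K[tu]=K[u]$ when $t>0$.

The first lemma goes back to Robinson [9], and the second to [1]. We prove both.

**Reduction Lemma.** *Let $K=C[u]$. For all sufficiently small $u'$,*

$$\Pi_C(u+u')=\Pi_C(u)+\Pi_K(u'). \tag{3}$$

*Moreover, every critical cone of $K$ is the critical cone of $C$ at points arbitrarily near $u$.*

**Proof.** Put $x=\Pi_C(u)$, $v=u-x$, $x'=\Pi_K(u')$, $v'=u'-x'$ and $N=N_C(x)$. Then $x'\in T_C(x)$ and $v'\in K^*=N+\mathbb Rv=T_N(v)$. For small $u'$ it follows that $x+x'\in C$ and $v+v'\in N$. Since $v+v'\perp x'$, every $y\in C$ satisfies

$$\langle v+v',\,y-x-x'\rangle=\langle v+v',\,y-x\rangle\le0.$$

Hence $v+v'\in N_C(x+x')$, which is (3).

Now fix a small $u'$. Applying (3) to $C$ at $u+u'$, to $C$ at $u$, and to $K$ at $u'$, we get for all sufficiently small $e$

$$\Pi_{C[u+u']}(e)=\Pi_C(u+u'+e)-\Pi_C(u+u')=\Pi_K(u'+e)-\Pi_K(u')=\Pi_{K[u']}(e).$$

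So $C[u+u']=K[u']$. This proves the last assertion, because $K[u']$ is unchanged when $u'$ is scaled down. □

In terms of normal cones, (3) says that if $v\in N_C(x)$ and $K=C[x+v]$, then

$$v+v'\in N_C(x+x')\iff v'\in N_K(x')\qquad\text{for all small }(x',v'). \tag{4}$$

**Face Lemma.** *The critical cones of a cone $K$ are exactly the cones $F_1-F_2$, where $F_1\supset F_2$ are faces of $K$.*

**Proof.** Let $v\in N_K(x)$. Put $F_1=K\cap v^\perp$, and let $F_2$ be the face of $F_1$ with $x\in\operatorname{ri}F_2$. Then $F_2+\mathbb Rx=F_2-F_2$, so

$$K[x+v]=(K+\mathbb Rx)\cap v^\perp=F_1+\mathbb Rx=F_1-F_2.$$

Every pair $F_1\supset F_2$ arises in this way: choose $v\in K^*$ with $F_1=K\cap v^\perp$, and choose $x\in\operatorname{ri}F_2$. □

The polar of $AG+G^*$ is $\{\eta\in G\mid A^\top\eta\in G^*\}$. The critical face condition therefore says exactly that

$$AG+G^*=\mathbb R^n \tag{5}$$

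for every critical cone $G$ of $K_0$.

The *normal map* [10] of a cone $K$ is $h_K(u)=A\Pi_K(u)+u-\Pi_K(u)$. It is continuous and positively homogeneous, and

$$h_K(x+v)=Ax+v\qquad\text{whenever } x\in K,\ v\in K^*,\ x\perp v. \tag{6}$$

By (3), for each $u$,

$$h_K(u+u')=h_K(u)+h_{K[u]}(u')\qquad\text{for all small }u'. \tag{7}$$

Put $\operatorname{lin}K=K\cap(-K)$ and $k(K)=\dim K-\dim\operatorname{lin}K$.

**Theorem 1.** *Let $K$ be a polyhedral convex cone such that (5) holds for every critical cone $G$ of $K$ with $k(G)\le1$. Then $h_K$ is a homeomorphism of $\mathbb R^n$ onto itself, and its inverse is Lipschitz continuous.*

**Proof.** By the Reduction Lemma, every critical cone of $K$ inherits the hypothesis. We first prove that $h=h_K$ is a homeomorphism, by induction on $k=k(K)$.

The subspace $E=\operatorname{lin}K+K^\perp$ has codimension $k$. It meets $K$ in $\operatorname{lin}K$, and it meets $K^*$ in $K^\perp$. By (6), $h$ is linear on $E$ and

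$$h(u+a)=h(u)+h(a)\qquad\text{for } u\in\mathbb R^n,\ a\in E. \tag{8}$$

If $k=0$, then $h$ is linear with range $AK+K^*=\mathbb R^n$, hence invertible.

If $k=1$, then $K=\operatorname{lin}K+\mathbb R_+e$ and $K^*=K^\perp-\mathbb R_+e$ for a unit vector $e\perp E$. Thus $h(e)=Ae$ and $h(-e)=-e$, and (5) for $G=K$ reads

$$h(E)+\mathbb R_+h(e)+\mathbb R_+h(-e)=\mathbb R^n.$$

Two vectors cannot positively span a space of dimension greater than one. So $h(E)$ is a hyperplane, with $h(e)$ and $h(-e)$ strictly on opposite sides of it. By (8), $h$ maps the two half-spaces bounded by $E$ linearly and bijectively onto the two bounded by $h(E)$. Hence it is a homeomorphism.

Suppose now that $k\ge2$.

*Step 1: $h$ is a local homeomorphism at every $u\notin E$.* Write $u=x+v$ with $v\in N_K(x)$. The cone $K[u]=(K\cap v^\perp)+\mathbb Rx$ satisfies

$$\operatorname{lin}K+\mathbb Rx\ \subset\ K[u]\ \subset\ (\operatorname{span}K)\cap v^\perp.$$

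Since $u\notin E$, either $x\notin\operatorname{lin}K$ or $v\notin K^\perp$. In both cases $k(K[u])<k$, and the claim follows from (7) and the induction hypothesis.

*Step 2: $h^{-1}(0)=\{0\}$, and $h^{-1}(h(b))=\{b\}$ for some $b\notin E$.* Take a face $K\cap c^\perp$ of dimension $\dim K-1$, where $c\in K^*\setminus K^\perp$. As $k\ge2$, this face contains a point $b\notin\operatorname{lin}K$. Neither $b$ nor $c$ lies in $E$.

Let $b'$ be either $0$ or $b$, and suppose $h(u)=h(b')$. Write $u=x+v$ with $v\in N_K(x)$, and set

$$s=\begin{cases}x&\text{if }x\notin\operatorname{lin}K,\\ c&\text{if }x\in\operatorname{lin}K.\end{cases}$$

Then $s\notin E$. In the second case $c$ is orthogonal to both $x$ and $b'$. Since $Ax+v=Ab'$, formula (6) gives for every $t>0$, in the two respective cases,

$$\begin{aligned}h(x+tu)&=Ax+t(Ax+v)=Ax+tAb'=h(x+tb'),\\ h(c+tu)&=c+t(Ax+v)=c+tAb'=h(c+tb').\end{aligned} \tag{9}$$

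Thus $h(s+tu)=h(s+tb')$. By Step 1, $h$ is one-to-one near $s$, so taking $t$ small yields $u=b'$.

*Step 3: every value is taken exactly once.* Because $h^{-1}(0)=\{0\}$, homogeneity gives $\|h(u)\|\ge\gamma\|u\|$ for some $\gamma>0$. Hence $h$ has compact fibers and maps closed sets to closed sets.

Let $y\notin h(E)$. By Step 1 its fiber is discrete, so it consists of $m\ge0$ points with $m$ finite. Choose disjoint open neighborhoods $U_1,\dots,U_m$ of these points, each mapped one-to-one onto a neighborhood of $y$. The closed set $h(\mathbb R^n\setminus\bigcup_i U_i)$ misses $y$. Therefore all points near $y$ also have exactly $m$ preimages.

The subspace $h(E)$ has codimension at least two, so its complement is connected, and the number of preimages is constant there. By Step 2, $h(b)$ lies in this complement and has one preimage. So the constant is $1$.

For the remaining values, suppose $h(u)=h(a)$ with $a\in E$. Then $h(u-a)=0$ by (8), and $u=a$ by Step 2. Thus $h$ is a continuous closed bijection, and the induction is complete.

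It remains to prove Lipschitz continuity. There are finitely many critical cones $G$ of $K$, and each $h_G$ is a positively homogeneous homeomorphism. So there is one constant $M$ with $\|u'\|\le M\|h_G(u')\|$ for all such $G$ and all $u'$. By (7) and the continuity of $h^{-1}$, each $y$ satisfies

$$\|h^{-1}(y')-h^{-1}(y)\|\le M\|y'-y\|\qquad\text{for all } y' \text{ near } y.$$

On a segment $y_t=y_0+t(y_1-y_0)$, the largest $t\in[0,1]$ with $\|h^{-1}(y_t)-h^{-1}(y_0)\|\le Mt\|y_1-y_0\|$ must therefore be $1$. □

For necessity, in both the linear and the nonlinear problem, one observation suffices.

**Half-Space Lemma.** *Suppose the critical face condition fails at $(q_0,x_0)$. Then there is a unit vector $\eta$, and there are pairs $(x,v)\in\operatorname{gph}N_C$ arbitrarily near $(x_0,v_0)$, such that*

$$\langle\eta,\ A(\tilde x-x)+\tilde v-v\rangle\le0\qquad\text{for all }(\tilde x,\tilde v)\in\operatorname{gph}N_C\text{ near }(x,v). \tag{10}$$

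**Proof.** Some critical cone $G$ of $K_0$ admits a unit vector $\eta\in(AG+G^*)^*$. By the Reduction Lemma, $G=C[x+v]$ for pairs $(x,v)\in\operatorname{gph}N_C$ arbitrarily near $(x_0,v_0)$. By (4), the pairs $(\tilde x,\tilde v)\in\operatorname{gph}N_C$ near $(x,v)$ have $\tilde x-x\in G$ and $\tilde v-v\in G^*$. □

**Theorem 2.** *For the linear problem (2), these properties are equivalent:*

(i) *the critical face condition holds at $(q_0,x_0)$;*

(ii) *$L$ is locally single-valued and Lipschitz continuous around $(q_0,x_0)$;*

(iii) *$L$ has the Aubin property at $(q_0,x_0)$;*

(iv) *$L$ is lower semicontinuous around $(q_0,x_0)$.*

**Proof.** Assume (i). By Theorem 1 and (6), for every $q'$ the problem $q'+Ax'+N_{K_0}(x')\ni0$ has the unique solution

$$\lambda(q')=\Pi_{K_0}\big(h_{K_0}^{-1}(-q')\big).$$

The function $\lambda$ is Lipschitz, and $\lambda(0)=0$. By (4), for $(q,x)$ near $(q_0,x_0)$ we have $x\in L(q)$ if and only if $x=x_0+\lambda(q-q_0)$. This gives (ii). The implications (ii) ⇒ (iii) ⇒ (iv) follow from the definitions.

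Suppose (iv) holds and (i) fails. Take $\eta$ and $(x,v)$ from the Half-Space Lemma, with $(x,v)$ so near $(x_0,v_0)$ that lower semicontinuity applies at $(q,x)$, where $q=-Ax-v$. For $t_i\downarrow0$ and large $i$ there are $x_i\in L(q-t_i\eta)$ with $x_i\to x$. The vectors $v_i=-q+t_i\eta-Ax_i\in N_C(x_i)$ converge to $v$, and

$$A(x_i-x)+v_i-v=t_i\eta.$$

Now (10) gives $t_i\le0$, a contradiction. □

## 3. Passage to the Nonlinear Problem

Consider the remainder

$$r(w,x)=f(w,x)-f(w_0,x_0)-A(x-x_0),$$

which vanishes at $(w_0,x_0)$. By (A), (B) and the mean value inequality, for each $\varepsilon>0$ we have

$$\|r(w,x)-r(w',x')\|\le\varepsilon\|x-x'\|+l\|w-w'\| \tag{11}$$

for all $(w,x)$ and $(w',x')$ in some neighborhood of $(w_0,x_0)$.

**Proposition 1.** *If $S$ has the Aubin property at $(p_0,x_0)$, then the critical face condition holds at $(q_0,x_0)$.*

**Proof.** Let $M$ be the Aubin constant, and suppose the condition fails. Take $\eta$ and $(x,v)$ from the Half-Space Lemma and put $z=-f(w_0,x)-v$, so that $x\in S(z,w_0)$. Choose $(x,v)$ so near $(x_0,v_0)$ that $(z,w_0)$ and $x$ are interior to the neighborhoods in the Aubin property, and (11) holds around $(w_0,x)$ with $\varepsilon=1/(2M)$.

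For small $t>0$ there is $x_t\in S(z-t\eta,w_0)$ with $\|x_t-x\|\le Mt$. The vectors $v_t=-z+t\eta-f(w_0,x_t)\in N_C(x_t)$ converge to $v$ as $t\downarrow0$, and

$$A(x_t-x)+v_t-v=t\eta-[r(w_0,x_t)-r(w_0,x)].$$

By (10) and (11), $t\le\varepsilon\|x_t-x\|\le t/2$, a contradiction. □

The remaining implication is Robinson's implicit function theorem [8]. We include its usual proof by contraction.

**Proposition 2.** *If (1) is strongly regular at $(p_0,x_0)$, then $S$ is locally single-valued and Lipschitz continuous around $(p_0,x_0)$.*

**Proof.** There are neighborhoods $U_0$ of $x_0$ and $Q$ of $q_0$ such that $L(q)\cap U_0=\{\sigma(q)\}$ for $q\in Q$, where $\sigma$ has a Lipschitz constant $M>0$. For $p=(z,w)$ set

$$\Phi_p(x)=\sigma\big(q_0+z-z_0+r(w,x)\big).$$

Use (11) with $\varepsilon=1/(2M)$ to choose a closed ball $U\subset U_0$ of radius $\alpha>0$ about $x_0$, and a neighborhood $V$ of $p_0$, on which $\Phi_p(x)$ is defined and

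$$\|\Phi_p(x)-\Phi_{p'}(x')\|\le\tfrac12\|x-x'\|+M(1+l)\|p-p'\|. \tag{12}$$

Since $z+f(w,x)=q_0+z-z_0+r(w,x)+Ax$, the points of $S(p)\cap U$ are exactly the fixed points of $\Phi_p$ in $U$.

Shrink $V$ so that $M(1+l)\|p-p_0\|\le\alpha/2$ on $V$. As $\Phi_{p_0}(x_0)=x_0$, inequality (12) shows that $\Phi_p$ is a contraction of $U$ into itself. It has a unique fixed point $x(p)$, and (12) gives $\|x(p)-x(p')\|\le2M(1+l)\|p-p'\|$. □

We now have the full result of [1].

**Theorem 3** (Dontchev and Rockafellar). *Let $C$ be polyhedral convex, let $x_0\in S(p_0)$, and assume (A) and (B). Then these properties are equivalent:*

(i) *problem (1) is strongly regular at $(p_0,x_0)$;*

(ii) *the critical face condition holds at $(q_0,x_0)$;*

(iii) *$S$ has the Aubin property at $(p_0,x_0)$;*

(iv) *$S$ is locally single-valued and Lipschitz continuous around $(p_0,x_0)$;*

(v) *$L$ has the Aubin property at $(q_0,x_0)$;*

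(vi) *$L$ is lower semicontinuous around $(q_0,x_0)$.*

**Proof.** Theorem 2 gives the equivalence of (i), (ii), (v) and (vi). Proposition 2 gives (i) ⇒ (iv), the definitions give (iv) ⇒ (iii), and Proposition 1 gives (iii) ⇒ (ii). □

## 4. Application to Adjacent Faces and Coherent Orientation

For faces $F_1\supset F_2$, the cone $G=F_1-F_2$ has $\operatorname{span}G=\operatorname{span}F_1$ and $\operatorname{lin}G=\operatorname{span}F_2$. To check the latter, suppose $a-b=b'-a'$ with $a,a'\in F_1$ and $b,b'\in F_2$. Then $a+a'\in F_2$, and so $a\in F_2$. Thus $k(G)=\dim F_1-\dim F_2$.

**Corollary 1.** *The critical face condition holds as soon as it holds for the pairs $F_1\supset F_2$ with $\dim F_1-\dim F_2\le1$.*

**Proof.** These pairs supply the hypothesis of Theorem 1 for $K_0$, which is all that was used to prove (i) ⇒ (ii) in Theorem 2. Now apply (ii) ⇒ (i). □

The part of Robinson's homeomorphism theorem on which [1] relies also follows. For a face $F$, let $P_F$ be the orthogonal projection onto $\operatorname{span}F$, and put $B_F=AP_F+I-P_F$.

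**Corollary 2** (Robinson [10]). *If $\det B_F$ has the same nonzero sign for all faces $F$ of a polyhedral convex cone $K$, then $h_K$ is a homeomorphism with Lipschitz inverse.*

**Proof.** Let $G=F_1-F_2$ have $k(G)\le1$. If $k(G)=0$, then $h_G=B_{F_1}$. If $k(G)=1$, then $h_G$ equals $B_{F_1}$ and $B_{F_2}$ on two opposite closed half-spaces. The determinants have the same sign, so the images are opposite half-spaces. In either case $h_G$ is onto. Hence (5) holds by (6), and Theorem 1 applies. □

Several ingredients of our proof have precedents. Induction by localization, followed by passage from a local to a global homeomorphism, is a familiar method for piecewise affine maps; see Kuhn and Löwen [4], Robinson [10], Ralph [7] and Scholtes [12]. The idea of finding a value with a single preimage and propagating uniqueness from it appears in Ioffe [3] and, through the degree, in Ma and Sun [5]. Step 3 is the standard count of preimages under a proper local homeomorphism. What we add is the identity (9), together with an induction that runs directly on the feasibility condition (5). We have not seen these elsewhere, although we have not compared them against the full texts of [4, 7, 10, 12].

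The closest self-contained proof is Ioffe's. It develops tangential extensions and factorizations of complementarity relations. It then proves that regularity makes such a relation nonsingular and passes to its factorizations [3, Theorem 5.4 and Corollary 5.5]. An induction on dimension shows that two complementary cones meet only at the origin [3, Theorem 5.6], and only then does the uniqueness proof begin [3, Theorem 6.1]. The critical face condition is treated separately. In [5], the single preimage comes from a descent on the dimensions of normal cones, and the conclusion from a homological inverse mapping theorem.

Here the single preimage comes from (9). The matrix and the ambient space stay fixed throughout the induction, so nothing has to be factored out. The same induction yields existence, uniqueness and the sufficiency of the critical face condition. The longer arguments do serve broader purposes: [3] covers general complementarity relations and [5] covers nonpolyhedral sets, neither of which is treated here.

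## References

[1] A. L. Dontchev, R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. **6** (1996), 1087–1105.

[2] B. C. Eaves, U. G. Rothblum, Relationships of properties of piecewise affine maps over ordered fields, Linear Algebra Appl. **132** (1990), 1–63.

[3] A. D. Ioffe, Polyhedrality, complementarity and regularity with application to variational inequalities over polyhedral sets, arXiv:1508.06607. See also Theorem 8.17 of his Metric regularity. Theory and applications – a survey, arXiv:1505.07920.

[4] D. Kuhn, R. Löwen, Piecewise affine bijections of $\mathbb R^n$, and the equation $Sx^+-Tx^-=y$, Linear Algebra Appl. **96** (1987), 109–129.

[5] J. Ma, D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194.

[6] B. Mordukhovich, Stability theory for parametric generalized equations and variational inequalities via nonsmooth analysis, Trans. Amer. Math. Soc. **343** (1994), 609–657.

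[7] D. Ralph, A new proof of Robinson's homeomorphism theorem for PL-normal maps, Linear Algebra Appl. **178** (1993), 249–260.

[8] S. M. Robinson, Strongly regular generalized equations, Math. Oper. Res. **5** (1980), 43–62.

[9] S. M. Robinson, Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy, Math. Programming Study **22** (1984), 217–230.

[10] S. M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. **17** (1992), 691–714.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] S. Scholtes, Homeomorphism conditions for coherently oriented piecewise affine mappings, Math. Oper. Res. **21** (1996), 955–978.
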